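# Why Is the Negative ELBO an Entropy Plus a Path KL? One Linear Functional, Evaluated Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the training loss of a discrete diffusion model exceed the data entropy by exactly a KL divergence between path laws? Casado Noguerales et al. (2026) give two proofs of this *Oracle Distance* identity. Both rely on the time-reversal theorem for Markov chains. One adds a Bregman projection and an information-loss formula, the other a path-space ELBO theorem and the KL chain rule. We give a proof that needs none of these results. Whatever law the noising chain starts from, its rate-matching loss and its path KL both equal one linear functional minus the initial entropy. Averaging over the data then gives the identity. The proof starts from the definition of the chain, keeps both boundary terms, and requires only locally integrable rates.

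## 1 Introduction

A discrete diffusion model corrupts data with a continuous-time Markov chain (CTMC) and generates with a second chain that runs backward (Campbell et al., 2022). Its loss, the negative evidence lower bound (NELBO), compares the learned rates with target rates that depend on the clean sample. The Oracle Distance identity of Casado Noguerales et al. (2026, Theorems 1 and C.1) says that the average loss is the data entropy plus the KL divergence between the path laws of the two chains.

The existing proofs first turn the noising chain around, so that both chains run in the same direction. They must then relate the reversal conditioned on the clean sample to the unconditioned one, and these have different rates. In forward time, however, conditioning changes only the initial law. This suggests a question:

*Can the identity be proved without reversing the noising chain?*

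It can, and the proof is shorter. This note contributes the following.

**(i) A proof by linearity.** The loss and the path KL have a common value that is linear in the marginals, up to one entropy term (Proposition 1). The identity follows by averaging, with no support or finiteness conditions (Theorem 1).

**(ii) Prerequisites as corollaries.** The ELBO theorem, time reversal, and the information-loss formula are inputs to the earlier proofs. Here each follows in a few lines (§4).

## 2 Flows and the continuous-time ELBO

Let $\mathcal X$ be finite, let $0<T\le\infty$, and fix a window $[s,u]\subset(0,T)$. *Rates* are nonnegative measurable functions of $t$, indexed by pairs $x\ne y$ and integrable on every window. We use the conventions $0\cdot\infty=0$, $0\log(\cdot)=0$, and $\log(a/0)=+\infty$ for $a>0$.

The noising process $(Z_t)$ is a CTMC with rates $Q_t$, started at the data law $q_0$. Its marginals are $q_t$, and its marginals given $Z_0=z$ are $q^z_t$. The model draws a state from a prior $p_u$, runs backward to time $s$ with rates $B_t$ (often written $\widehat Q^\theta_t$), and applies a decoder $p_{0|s}$. The two path laws on the window are $P^\star$ and $P^\theta$. The exit rates are $\lambda_t(x)=\sum_{y\ne x}Q_t(x,y)$ and $\lambda^\theta_t(x)=\sum_{y\ne x}B_t(x,y)$.

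A *flow* $r=(r_t)_{t\in[s,u]}$ is the family of marginals of the chain with rates $Q_t$ and an arbitrary initial law $r_s$. Its path law is $P^r$. Both $q$ and each $q^z$ are flows, with $P^q=P^\star$ and $q=\sum_z q_0(z)\,q^z$. For any flow, define

$$
\widehat Q^r_t(y,x)=Q_t(x,y)\,\frac{r_t(x)}{r_t(y)} \tag{1}
$$

if $r_t(y)>0$, and $\widehat Q^r_t(y,x)=0$ otherwise. We use (1) only as a formula and do not assume that it generates a process. With $\Phi(a,b)=a\log(a/b)-a+b\ge0$, set

$$
\Delta_t(r)=\sum_{x\ne y}r_t(y)\,\Phi\big(\widehat Q^r_t(y,x),B_t(y,x)\big),
\qquad
D(r)=\mathrm{KL}(r_u\|p_u)+\int_s^u\Delta_t(r)\,dt, \tag{2}
$$

where the sum runs over ordered pairs. The training objective, with both boundary terms, is

$$
\mathrm{NELBO}_{[s,u]}(z)=\mathbb E\big[-\log p_{0|s}(z\mid Z_s)\,\big|\,Z_0=z\big]+D(q^z). \tag{3}
$$

This is the objective in Proposition 1 of Casado Noguerales et al. (2026). We write $\mathrm{NELBO}_{[s,u]}$ for its average under $q_0$. The decoder mismatch is

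$$
R_s=\mathbb E\,\mathrm{KL}\big(q_{0|s}(\cdot\mid Z_s)\,\big\|\,p_{0|s}(\cdot\mid Z_s)\big),
$$

where $q_{0|s}$ is the law of $Z_0$ given $Z_s$.

Rates may blow up at $0$ and $T$, so the full interval is reached through windows, as in the original theorem. Thus $\mathrm{NELBO}_{[0,T]}$ is the limit as $s\downarrow0$ and $u\uparrow T$. The laws $P^\star_{[0,T]}$ and $P^\theta_{[0,T]}$ restrict to the window laws, and are taken on the $\sigma$-field generated by $(Z_t)_{0<t<T}$.

> **Takeaway 1.** Training evaluates $D$ at the flows $q^z$. The distance to the oracle evaluates the same $D$ at their mixture $q$. The task is to find how $D$ behaves under mixing.

## 3 The Oracle Distance identity by linearity

**Theorem 1 (Oracle Distance).** *For every noising process and model, the following equalities hold in $[0,\infty]$.*

*(a) On every window,*

$$
\boxed{\ \mathrm{NELBO}_{[s,u]}-H(q_0)=R_s+\mathrm{KL}(P^\star\|P^\theta),
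\qquad
\mathrm{KL}(P^\star\|P^\theta)=\mathrm{KL}(q_u\|p_u)+\int_s^u\Delta_t(q)\,dt.\ } \tag{4}
$$

*(b) If $R_s\to0$ as $s\downarrow0$ and $\mathrm{KL}(q_u\|p_u)\to0$ as $u\uparrow T$, then*

$$
\mathrm{NELBO}_{[0,T]}-H(q_0)=\mathrm{KL}\big(P^\star_{[0,T]}\big\|P^\theta_{[0,T]}\big)=\int_0^T\Delta_t(q)\,dt. \tag{5}
$$

Parts (a) and (b) are Theorems C.1 and 1 of Casado Noguerales et al. (2026), without their boundedness, regularity, support, and finiteness hypotheses.

The proof uses a cost per state that does not depend on the flow, and its total along a flow:

$$
\begin{aligned}
c_t(x)&=\sum_{y\ne x}Q_t(x,y)\log\frac{Q_t(x,y)}{B_t(y,x)}-\lambda_t(x)+\lambda^\theta_t(x),\\
\Lambda(r)&=-\sum_x r_u(x)\log p_u(x)+\int_s^u\sum_x r_t(x)\,c_t(x)\,dt.
\end{aligned} \tag{6}
$$

Since $a\log(a/b)\ge-b$, the cost is bounded below by an integrable function. Hence $\Lambda$ takes values in $(-\infty,\infty]$ and is linear under mixtures.

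**Proposition 1 (One functional, evaluated twice).** *For every flow $r$,*

$$
D(r)=\Lambda(r)-H(r_s)=\mathrm{KL}(P^r\|P^\theta). \tag{7}
$$

The first equality holds because the only part of $\Delta_t(r)$ that is nonlinear in $r$ is $\frac{d}{dt}H(r_t)$. The second is the mean log-ratio of the two path densities, each written in the direction in which its chain is defined. App. A gives both computations in full.

*Proof of Theorem 1(a).* Taking $r=q$ in (7) gives $\mathrm{KL}(P^\star\|P^\theta)=D(q)$, the second equality of (4). By (7) and linearity,

$$
\sum_z q_0(z)\,D(q^z)=\Lambda(q)-H(Z_s\mid Z_0)=D(q)+I(Z_0;Z_s). \tag{8}
$$

The first term of (3) averages to $R_s+H(Z_0\mid Z_s)$. Add this to (8) and use $I(Z_0;Z_s)+H(Z_0\mid Z_s)=H(q_0)$. ∎

Part (b) is the limit of part (a) (App. A.4).

> **Takeaway 2.** Loss plus initial entropy is linear in the flow. Conditioning on the clean sample therefore raises the average loss by $I(Z_0;Z_s)$, for every model. Reconstruction supplies the rest of the data entropy.

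## 4 Three prerequisites as corollaries

Table 1 compares the argument with the *assembly* and *direct* proofs of Casado Noguerales et al. (2026, Apps. C.3 and C.5). All three take the mean of a log-ratio of path densities, which in the earlier proofs is done inside the Girsanov formula. The simplification lies in the other steps. They are replaced by a single use of the one-variable chain rule, to differentiate $H(r_t)$.

**Table 1.** Ingredients of the finite-window proofs.

| Ingredient | Assembly | Direct | This note |
|---|---|---|---|
| Mean log-ratio of path densities | yes | yes | yes |
| Time-reversal theorem | for $q$ | for $q$ and each $q^z$ | no |
| Reverse-rate projection | yes | no | no |
| Bregman–Pythagoras identity | yes | no | no |
| Path-space ELBO theorem, to reach (3) | no | yes | no |
| Backward factorization and KL chain rule on paths | no | yes | no |
| Entropy derivative | $H(Z_0\mid Z_t)$, fixed supports | no | $H(r_t)$, any supports |

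Avoiding time reversal also removes a restriction. Take two states and uniform data, with flip rate $0$ before an interior time $t_*$ and $1$ after it. Then $\widehat Q^q=Q$ is bounded, but the clean-conditioned rate back to the clean state is $\coth(t-t_*)$, which is not integrable. The ELBO theorem behind the direct proof (their Theorem B.1) requires this rate to be bounded. Theorem 1 applies as it stands.

The following results now come after the identity. Their proofs are in App. B.

**Corollary 1 (ELBO).** *Let $p_0$ be the law of the model's output. Then*

$$
\mathrm{NELBO}_{[s,u]}(z)=\mathbb E\big[-\log p_{0|s}(z\mid Z_s)\,\big|\,Z_0=z\big]+\mathrm{KL}(P^{q^z}\|P^\theta)\ \ge\ -\log p_0(z).
$$

The middle expression is the variational definition of the NELBO, with the trajectory as latent variable. Theorem 1 therefore holds under either definition.

**Corollary 2 (Time reversal and the entropy floor).** *Suppose $\widehat Q^q$ is integrable on the window. The oracle model $(p_u,B,p_{0|s})=(q_u,\widehat Q^q,q_{0|s})$ has $P^\theta=P^\star$ and $\mathrm{NELBO}_{[s,u]}=H(q_0)$. Up to null sets of the noising process, it is the only minimizer of the NELBO.*

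**Corollary 3 (Information loss).** *At the oracle model of Corollary 2,*

$$
\int_s^u\sum_z q_0(z)\,\Delta_t(q^z)\,dt=I(Z_0;Z_s)-I(Z_0;Z_u).
$$

## 5 Related work

The theorem is that of Casado Noguerales et al. (2026), who also state the results of §4 under their hypotheses. Its discrete-time form appears in Ho et al. (2020, App. A), and its value at the oracle in Jeon et al. (2025). Time reversal is classical; see Campbell et al. (2022, Proposition 1) for this setting.

Rewriting a score loss as a linear functional of the marginals is the idea of implicit score matching (Hyvärinen, 2005). It was brought to diffusion bounds by Huang et al. (2021), and to jump processes by Campbell et al. (2022), Benton et al. (2024), and Lou et al. (2024). The closest computation to ours is that of Li et al. (2026, Lemma 4.1 and Theorems 4.2–4.3). They obtain the same cost $c_t$ from the ratio of a forward to a backward path density, and equate the averaged bound with the path KL up to a model-independent constant. The second equality of (7) is their computation for an arbitrary initial law. The density ratio also appears in Holderrieth et al. (2025, Proposition 5.1).

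The entropy balance of a master equation is standard in stochastic thermodynamics (Schnakenberg, 1976; Esposito and Van den Broeck, 2010). Song et al. (2021), for SDEs, and Haxholli et al. (2025, Theorems 2 and 4), for CTMCs, use an expression for the data entropy along the process to turn a KL bound into a likelihood bound.

The ingredients are thus known. This note combines them into the exact equality (7) for every flow, including flows with vanishing marginals, and shows that this equality alone yields the theorem.

## 6 Conclusion

The Oracle Distance identity can be proved without reversing the noising chain. The loss and the path KL are the same linear functional minus an entropy, and mixing over the data turns the entropy term into a mutual information. Like the original theorem, the argument concerns finite state spaces. A countable space would require further conditions to exclude explosion and keep the entropy sums finite.

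## References

- J. Benton, Y. Shi, V. De Bortoli, G. Deligiannidis, A. Doucet (2024). From denoising diffusions to denoising Markov models. *J. R. Stat. Soc. B*. arXiv:2211.03595.
- A. Campbell, J. Benton, V. De Bortoli, T. Rainforth, G. Deligiannidis, A. Doucet (2022). A continuous time framework for discrete denoising models. *NeurIPS*. arXiv:2205.14987.
- R. Casado Noguerales, B. Schölkopf, T. Hofmann, A. Raoufi (2026). What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381.
- T. van Erven, P. Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*. arXiv:1206.2459.
- M. Esposito, C. Van den Broeck (2010). Three faces of the second law. I. Master equation formulation. *Phys. Rev. E* 82, 011143.
- E. Haxholli, Y. Z. Gurbuz, O. Can, E. Waxman (2025). Efficient perplexity bound and ratio matching in discrete diffusion language models. arXiv:2507.04341.
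- J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*. arXiv:2006.11239.
- P. Holderrieth, M. S. Albergo, T. Jaakkola (2025). LEAPS: A discrete neural sampler via locally equivariant networks. arXiv:2502.10843.
- C.-W. Huang, J. H. Lim, A. Courville (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS*.
- A. Hyvärinen (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- M. Jeon, S. Shin, D. Jeon, A. No (2025). Information-theoretic discrete diffusion. *NeurIPS*. arXiv:2510.24088.
- J. Li, X. Jiang, F. Wen, W. Liu, R. Luo, Y. Zhu, Z. Shi, P. Hu (2026). Neural continuous-time Markov chain: Discrete diffusion via decoupled jump timing and direction. arXiv:2604.15694.
- A. Lou, C. Meng, S. Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*. arXiv:2310.16834.
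- J. Schnakenberg (1976). Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.* 48, 571.
- Y. Song, C. Durkan, I. Murray, S. Ermon (2021). Maximum likelihood training of score-based diffusion models. *NeurIPS*.

## A The linear functional and the identity

### A.1 Path laws and jump counts

A path on $[s,u]$ consists of states $x_0,\dots,x_n$, with consecutive states distinct, and jump times $s<\tau_1<\dots<\tau_n<u$. Use counting measure for $n$ and the states, and Lebesgue measure for the times. The usual definition of a CTMC by holding times and jumps says that $P^r$ and $P^\theta$ have the probability densities

$$
\begin{aligned}
f^r&=r_s(x_0)\prod_{k=1}^nQ_{\tau_k}(x_{k-1},x_k)\;e^{-\int_s^u\lambda_t(Z_t)\,dt},\\
g&=p_u(x_n)\prod_{k=1}^nB_{\tau_k}(x_k,x_{k-1})\;e^{-\int_s^u\lambda^\theta_t(Z_t)\,dt}.
\end{aligned} \tag{A.1}
$$

Fix a flow $r$ and write $j_t(x,y)=r_t(x)\,Q_t(x,y)$.

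**Lemma A.1 (Jump count).** *For measurable $h$ with values in $[0,\infty]$,*

$$
\mathbb E_{P^r}\sum_{k=1}^n h(\tau_k,x_{k-1},x_k)=\int_s^u\sum_{x\ne y}j_t(x,y)\,h(t,x,y)\,dt.
$$

*Proof.* A path with a marked jump $x\to y$ at time $t$ consists of a path on $[s,t]$ ending at $x$ and a path on $[t,u]$ starting at $y$. Its density $f^r$ is $Q_t(x,y)$ times the densities of these two pieces. The first piece integrates to $r_t(x)$ and the second to $1$. Tonelli's theorem gives the claim. ∎

The difference $\mathbf 1\{Z_t=y\}-\mathbf 1\{Z_s=y\}$ counts arrivals at $y$ minus departures. Taking means shows that $r_t(y)$ is absolutely continuous and satisfies the forward equation

$$
\dot r_t(y)=\sum_{x\ne y}j_t(x,y)-\lambda_t(y)\,r_t(y)\qquad\text{for a.e. }t. \tag{A.2}
$$

### A.2 The entropy balance

**Lemma A.2 (Entropy balance).** *For a.e. $t$, $j_t(x,y)=0$ whenever $r_t(y)=0$. Moreover,*

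$$
H(r_u)-H(r_s)=\int_s^u\sum_{x\ne y}j_t(x,y)\log\frac{r_t(x)}{r_t(y)}\,dt,
$$

*and each summand is integrable.*

*Proof.* For $0<\varepsilon<1$, the function $\ell_\varepsilon(v)=-\log\max(v,\varepsilon)$ is continuous and nonnegative on $[0,1]$. Fix $y$, multiply (A.2) by $\ell_\varepsilon(r_t(y))$, and integrate using the chain rule:

$$
\int_{r_s(y)}^{r_u(y)}\ell_\varepsilon(v)\,dv+\int_s^u\lambda_t(y)\,r_t(y)\,\ell_\varepsilon(r_t(y))\,dt=\int_s^u\sum_{x\ne y}j_t(x,y)\,\ell_\varepsilon(r_t(y))\,dt.
$$

As $\varepsilon\downarrow0$, monotone convergence replaces $\ell_\varepsilon$ by $-\log$ in all three integrals. The left side stays finite, because $-\log v$ has primitive $v-v\log v$ and $-v\log v\le1$. So the right side is finite too, which gives the vanishing of $j_t(x,y)$ and the integrability.

Now sum over $y$. The first integrals add up to $H(r_u)-H(r_s)$. The second add up to $-\int_s^u\sum_{x\ne y}j_t(x,y)\log r_t(x)\,dt$, and moving this to the right gives the balance. ∎

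### A.3 The two evaluations

**Proposition 1 (restated).** *For every flow, $D(r)=\Lambda(r)-H(r_s)=\mathrm{KL}(P^r\|P^\theta)$.*

*Proof.* *The loss.* The function $\Phi$ is homogeneous of degree one. Hence, for a.e. $t$ and all $x\ne y$, with $t$ suppressed,

$$
\begin{aligned}
r(y)\,\Phi\big(\widehat Q^r(y,x),B(y,x)\big)
&=\Phi\big(j(x,y),\,r(y)B(y,x)\big)\\
&=j(x,y)\log\frac{r(x)}{r(y)}+j(x,y)\log\frac{Q(x,y)}{B(y,x)}-j(x,y)+r(y)B(y,x).
\end{aligned}
$$

If $r(y)=0$, every term is zero by Lemma A.2. Sum over pairs. The last three terms give $\sum_x r_t(x)c_t(x)$, and the first integrates to $H(r_u)-H(r_s)$ by Lemma A.2. Adding $\mathrm{KL}(r_u\|p_u)=-\sum_x r_u(x)\log p_u(x)-H(r_u)$ yields $D(r)=\Lambda(r)-H(r_s)$.

*The path KL.* By (A.1), wherever $f^r>0$ we have, in $(-\infty,\infty]$,

$$
\log\frac{f^r}{g}=\log r_s(Z_s)-\log p_u(Z_u)+\sum_{k=1}^n\log\frac{Q_{\tau_k}(x_{k-1},x_k)}{B_{\tau_k}(x_k,x_{k-1})}+\int_s^u(\lambda^\theta_t-\lambda_t)(Z_t)\,dt.
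$$

Take means under $P^r$. The first term gives $-H(r_s)$ and the second gives $-\sum_x r_u(x)\log p_u(x)$. For the third, apply Lemma A.1 to the positive and negative parts of the logarithm, set to $0$ where $Q=0$. The negative parts have finite total mean because $a\log(a/b)\ge-b$ and $B$ is integrable. The third and fourth terms therefore give $\int_s^u\sum_x r_t(x)c_t(x)\,dt$. The total is $\Lambda(r)-H(r_s)$. ∎

This completes the proof of Theorem 1(a).

### A.4 The full interval

We use one general property of relative entropy (van Erven and Harremoës, 2014, Theorem 21). If $\sigma$-fields $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ generate $\mathcal F$, then $\mathrm{KL}(P|_{\mathcal F_n}\|P'|_{\mathcal F_n})\to\mathrm{KL}(P\|P')$ for any probability measures $P,P'$ on $\mathcal F$.

*Proof of Theorem 1(b).* Let $s\downarrow0$ and $u\uparrow T$ in (4). The two boundary terms tend to zero by hypothesis, and $\Delta_t(q)\ge0$. By monotone convergence, both $\mathrm{NELBO}_{[s,u]}-H(q_0)$ and the window KL tend to $\int_0^T\Delta_t(q)\,dt$. The $\sigma$-fields of windows increasing to $(0,T)$ generate the full $\sigma$-field, so the limit of the window KL is also $\mathrm{KL}(P^\star_{[0,T]}\|P^\theta_{[0,T]})$. ∎

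## B Proofs of the corollaries

*Proof of Corollary 1.* The equality is (3) combined with (7) at $r=q^z$. By Jensen's inequality,

$$
-\mathrm{NELBO}_{[s,u]}(z)=\mathbb E_{P^{q^z}}\log\frac{g\;p_{0|s}(z\mid Z_s)}{f^{q^z}}\le\log\mathbb E_{P^\theta}\,p_{0|s}(z\mid Z_s)=\log p_0(z).
$$

∎

*Proof of Corollary 2.* By (4), $\mathrm{NELBO}_{[s,u]}-H(q_0)$ is the sum of the nonnegative terms $R_s$, $\mathrm{KL}(q_u\|p_u)$, and $\int_s^u\Delta_t(q)\,dt$. Since $\Phi(a,b)=0$ exactly when $a=b$, all three vanish exactly when the model agrees with the oracle up to null sets. In that case (4) gives $\mathrm{KL}(P^\star\|P^\theta)=0$, so the path laws coincide. ∎

*Proof of Corollary 3.* At the oracle $D(q)=0$, so (8) reads $\sum_z q_0(z)D(q^z)=I(Z_0;Z_s)$. Subtract the prior terms, whose average is $\sum_z q_0(z)\,\mathrm{KL}(q^z_u\|q_u)=I(Z_0;Z_u)$. ∎
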